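# Local Rules for Exact MAP: Exponential Accuracy on Random Attractive and Repulsive Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Kohli and Shah proved that repeatedly re-optimizing random balls approximates the MAP assignment of a Markov random field (MRF), with an error bound roughly inverse in the radius. In their experiments on grids with random potentials, the error fell geometrically. We prove geometric decay for binary MRFs on rectangles of the square lattice with i.i.d. potentials. The node potentials may have any law with a positive continuous density on an interval. The edge potentials are bounded by an arbitrary $\alpha\ge2$, and are all attractive or all repulsive.

The probability that the MAP label of a node is not determined within distance $r$ is at most $e^{1-r/\xi}$, where $\xi\le\exp(C\alpha^7)$ and $C$ depends only on the node law. Consequently, from any initial assignment, local updates of radius $O(\xi\log n)$ find the exact MAP assignment in $O(n\log n)$ iterations with high probability. The result covers maximum weight independent set with uniform weights. For the random field Ising model at zero temperature, it improves the bound on the length scale of exponential decay from doubly to singly exponential in a power of the inverse disorder strength.

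## 1 Introduction

A local rule for MAP inference picks a small region, freezes the labels outside it, and chooses the best labels inside. Jung, Kohli and Shah [13] showed that on graphs of polynomial growth, such a rule with a suitable random radius comes close to the optimal value for all nonnegative log-potentials. Their analysis charges every edge on the boundary of a region. On a grid, it therefore gives an error of roughly $1/r$ at radius $r$, and it says nothing about individual labels.

Their experiments behaved very differently. For maximum weight independent set on a $100\times10$ grid with uniform random weights, updates on squares of side $1,2,3$ gave relative errors of about $0.21$, $0.019$ and $0.0024$. The constraints in this model are hard, so arguments that need weak interactions do not explain these numbers. This paper proves that the error does decay exponentially, for this model and for a broad class of others, at every interaction strength.

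**Related Work.** Binary attractive MRFs can be solved by one global minimum cut [11]. The question here is whether their solutions are local. Gamarnik, Nowicki and Świrszcz [10] proved locality for randomly weighted independent sets on certain sparse tree-like graphs. Gamarnik, Goldberg and Weber [9] treated general graphs with sufficiently weak interactions, and exponential weights on graphs of maximum degree three.

For strong interactions, the relevant mechanism is the Imry–Ma phenomenon in two dimensions, established by Aizenman and Wehr [4]. For general spin systems, Dario, Harel and Peled [15] bounded the effect of the boundary on spatial averages by an inverse power of $\log\log r$. Ayuso Ventura, Chiarini, Helmuth and Powell [5] recently proved a qualitative Imry–Ma theorem for the disordered hard-core model on $\mathbb Z^2$.

More is known for the ferromagnetic Ising model with constant couplings and Gaussian fields of strength $\varepsilon$. Aizenman and Peled [3] proved power-law decay of boundary influence. Ding and Xia [8] and Aizenman, Harel and Peled [2] proved exponential decay. The best bound we know on the length scale of that decay is Bar-Nir's $\exp(\exp(O(\varepsilon^{-2})))$ [6], which holds at all temperatures. Ding and Wirth [7] showed that at zero temperature the influence first drops below a constant at distance $\exp(\varepsilon^{-4/3+o(1)})$. An entire exponential separates these two scales. In three dimensions the influence need not decay at all [12].

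**Our Contribution.** We prove exponential decay of boundary influence for MAP in all i.i.d. attractive or repulsive binary grid models with bounded edge potentials and node potentials as above. This includes random couplings, uniform node potentials, and independent sets with uniform weights. The decay holds up to the free boundary of a finite grid. Its length scale is at most $\exp(C\alpha^7)$. By [7], this is optimal apart from the power of $\alpha$. We then show that the algorithm of [13] inherits the same accuracy from every initial assignment.

The outline follows [8, 2]: paths of undetermined nodes are tortuous, and tortuosity forces fast decay. We use the surface tension inequality of [3], an observation about circuits from [8], and the idea of excluding straight runs from Aizenman and Burchard [1].

The main new step concerns how often such paths are blocked. The earlier proofs block them by an atypical shift of the field, whose probability is exponentially small in $\alpha^2$. This causes the second exponential. We show that *typical* fields block them, with probability polynomial in $1/\alpha$, at some scale among any $O(\alpha^2\log\alpha)$ consecutive scales. The proof tests the undetermined set against a multiscale Lipschitz function, in the manner of Ajtai, Komlós and Tusnády [14]. A related use of matching-type constructions appears in [7]. Our estimate is relative to the density of the undetermined set, so it remains effective however sparse that set has become.

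**Organization.** Section 2 states the results. Section 3 describes the algorithm and derives its guarantee from the decay theorem. Section 4 proves the decay theorem from lemmas whose proofs are in the appendices. Section 5 applies the results to specific models.

## 2 Main Results

**Definitions & Problem Statement.** Let $G\subseteq\mathbb Z^2$ be a product of two intervals, possibly infinite, with nearest-neighbor edges. Write $B(v,r)=\{u\in G:\|u-v\|_\infty\le r\}$.

**Definition 1** (Random grid MRF). *Let $\alpha\ge2$ and $\mu\in\mathbb R$, and let $g:\mathbb R\to\mathbb R$ be continuously differentiable with $g'>0$. For $x\in\{0,1\}^G$, put*
$$H(x)=\sum_v\theta_vx_v+\sum_{uv}\psi_{uv}(x_u,x_v),\qquad \theta_v=\mu+g(\gamma_v).$$
*The $\gamma_v$ are i.i.d. standard Gaussians. The $\psi_{uv}$ are i.i.d. symmetric functions $\{0,1\}^2\to[-\alpha,\alpha]$, independent of $\gamma$. With*
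$$J_{uv}=\psi_{uv}(1,1)+\psi_{uv}(0,0)-\psi_{uv}(0,1)-\psi_{uv}(1,0),$$
*we require either $J_{uv}\ge0$ almost surely (attractive) or $J_{uv}\le0$ almost surely (repulsive).*

Every law with a positive continuous density on an open interval is the law of some $g(\gamma)$. Gaussian, uniform and exponential laws are examples. For finite $G$, the MAP assignment $x^*$ is the maximizer of $H$.

An assignment is *optimal on* a finite set $\Lambda$ if no change inside $\Lambda$ increases the sum of the terms of $H$ that meet $\Lambda$. Almost surely, for every $\Lambda$ and every choice of labels outside it, the optimum is unique.

**Definition 2** (Undetermined nodes). *Let $D(\Lambda)$ be the set of nodes of $\Lambda$ at which two assignments optimal on $\Lambda$ can differ. Let $D_r=\{v:v\in D(B(v,r))\}$.*

If $v\notin D_r$, then the potentials within distance $r$ of $v$ decide $x^*_v$, whatever the rest of the instance may be.

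**Statement of Main Result.**

**Theorem 1.** *There is a constant $C$, depending only on $g$, such that every model in Definition 1 has a length $\xi\le\exp(C\alpha^7)$ for which*
$$\Pr[v\in D_r]\le e^{1-r/\xi}$$
*for all rectangles $G$, all $v\in G$ and all integers $r\ge0$.*

Let LOC-ALGO be the algorithm of [13], recalled in Section 3, with an arbitrary law for its random radius $Q$.

**Theorem 2.** *Consider a model in Definition 1 on a rectangle with $n$ nodes. Start LOC-ALGO from any assignment, which may depend on the potentials, and let $\hat x$ be its output after $t$ iterations. For every node $v$ and every integer $r\ge0$,*
$$\Pr[\hat x_v\ne x^*_v]\le e^{1-r/\xi}+\exp\Big(-\frac tn\Pr[Q>2r]\Big).$$
*In particular, take $r=\lceil\xi(1+2\ln n)\rceil$, $Q=2r+1$ and $t=\lceil2n\ln n\rceil$. Then $\hat x=x^*$ with probability at least $1-2/n$.*

Each iteration is a minimum cut on $O(Q^2)$ nodes. So the exact algorithm takes $n\cdot\mathrm{poly}(\xi\log n)$ arithmetic operations.

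## 3 Algorithm Description

An iteration of LOC-ALGO does the following.

1. Choose a node $u$ uniformly at random, and choose $Q$ independently.
2. Let $R$ be the set of nodes at graph distance less than $Q$ from $u$.
3. Replace the labels on $R$ by the optimal ones, given the labels outside $R$.

Write $U_R$ for the map in step 3.

In the repulsive case, exchange the two labels at every node of odd parity and replace $\gamma_v$ by $-\gamma_v$ there. Then every $J_{uv}$ lies in $[0,4\alpha]$, and each $\theta_v$ is an increasing function of $\gamma_v$. We work in these coordinates from now on. The sets $D(\Lambda)$ are unaffected by the relabeling. In particular, when $G=\mathbb Z^2$, their joint law is invariant under translations and quarter turns.

Identify an assignment with its set of ones. Since $J_{uv}\ge0$,
$$H(X\cup Y)+H(X\cap Y)\ge H(X)+H(Y).\tag{1}$$
It follows that the optimum on $\Lambda$ is increasing in $\theta$ and in the outside labels [17]. Let $X^+_\Lambda$ and $X^-_\Lambda$ be the optima with all outside labels equal to $1$ and to $0$, respectively. Every assignment optimal on $\Lambda$ lies between them. Thus
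$$D(\Lambda)=\Lambda\cap(X^+_\Lambda\setminus X^-_\Lambda),\qquad D(\Lambda')\cap\Lambda\subseteq D(\Lambda)\quad\text{for }\Lambda\subseteq\Lambda'.\tag{2}$$
In particular, $D_r$ decreases with $r$.

A later update could, in principle, spoil a label that was already correct. The next lemma rules this out for determined nodes. It uses the sandwiching idea of Propp and Wilson [16].

**Lemma 1.** *Let $G$ be finite and $v\notin D_r$. After any update on a set containing $B(v,r)$, the label of $v$ equals $x_v^*$, and it keeps this value under all later updates.*

*Proof.* Apply the same updates to the all-one and all-zero assignments, obtaining $Y_t^+$ and $Y_t^-$. By monotonicity, both the actual trajectory and $x^*$ lie between them.

Call $Y$ *high* if no superset of $Y$ has a larger value. Let $Y$ be high and put $Y'=U_RY$. By (1), $H(Y'\cap Y)\ge H(Y')$, so uniqueness gives $Y'\subseteq Y$. If $Z\supseteq Y'$, then (1) gives $H(Z)\le H(Z\cap Y)$. Also $H(Z\cap Y)\le H(Y')$, because $Z\cap Y$ agrees with $Y$ outside $R$. So $Y'$ is high.

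Hence $Y_t^+$ decreases with $t$, and symmetrically $Y_t^-$ increases. After the stated update, both are optimal on $B(v,r)$, so they agree at $v$. They therefore agree at $v$ forever. ∎

*Proof of Theorem 2.* An iteration with $u=v$ and $Q>2r$ updates all of $B(v,r)$. The probability that no such iteration occurs is at most $\exp(-(t/n)\Pr[Q>2r])$. Lemma 1 and Theorem 1 give the first claim. With the stated parameters both terms are at most $n^{-2}$, and a union bound gives the second. ∎

## 4 Proof of Theorem 1

Constants $c,C>0$ depend only on $g$ and may change from line to line. Paths and circuits use nearest-neighbor edges. *Cells of side $s$* are the squares $sk+[0,s)^2$ with $k\in\mathbb Z^2$. Two cells are adjacent if they share a side. A path whose endpoints are at $\ell^\infty$-distance $d$ visits a connected set of at least $d/s$ cells.

We use the following standard Peierls bound several times.

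**Lemma 2.** *There is an absolute $\varepsilon_0>0$ with the following property. Suppose that each cell is bad with probability at most $\varepsilon_0$. Suppose also that these events are mutually independent for any family of cells whose indices are pairwise more than $100$ apart in $\ell^\infty$. Fix a cell and $n\ge1$. With probability at least $1-e^{-n}$, every connected set of at least $n$ cells containing it has at most half of its cells bad.*

*Proof.* There are at most $(4e)^k$ connected sets of $k$ cells through the given cell, and each has $2^k$ subsets. Any $k/2$ cells include $k/(2\cdot101^2)$ that are pairwise more than $100$ apart. For small $\varepsilon_0$, size $k$ thus contributes at most $e^{-2k}$. Sum over $k\ge n$. ∎

**Regular nodes.** Fix $K_0$ with $\Pr[|\gamma_v|>K_0]\le\varepsilon_0$. Call $v$ *regular* if $|\gamma_v|\le K_0$. At a regular node, $d\theta_v/d\gamma_v\ge c$. For $B\subseteq\Lambda$, let $W(\Lambda,B)$ be the number of regular nodes in $D(\Lambda)\cap B$.

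Let $\mathcal R(o,L)$ be the event that every connected set of at least $L$ nodes meeting $B(o,3L)$ is at least half regular. By Lemma 2, it fails with probability at most $CL^2e^{-L}$.

**Charges.** Let $\Gamma_\Lambda$ be the optimal value on $\Lambda$ with outside labels $1$, minus the optimal value with outside labels $0$. For $v\in D(\Lambda)$, define
$$q_v=\theta_v+\frac12\sum_{u\sim v}\ \sum_{\pm}\Big(\psi_{vu}\big(1,(X_\Lambda^\pm)_u\big)-\psi_{vu}\big(0,(X^\pm_\Lambda)_u\big)\Big).$$
Set $q_v=0$ at all other nodes. The next lemma is proved in Appendix A.

**Lemma 3.** *Almost surely, the following hold for every finite $\Lambda$.*

*(a) Every component of $D(\Lambda)$ has a neighbor in $G\setminus\Lambda$.*

*(b) Let $\phi:\mathbb R^2\to\mathbb R$ be $\lambda$-Lipschitz and vanish outside $\Lambda$ on $G$. Then*
$$\Big|\sum_v\phi(v)q_v\Big|\le8\alpha\lambda\cdot\#\{v\in D(\Lambda):\phi\ne0\text{ at }v\text{ or at a neighbor of }v\}.$$

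*(c) The quantity $\Gamma_\Lambda-\sum_vq_v$ is determined by $\psi$ and by the labels of $X_\Lambda^\pm$ at nodes adjacent to $G\setminus\Lambda$.*

Suppose that $\Lambda\supseteq B(o,3L)$. By (a), each component of $D(\Lambda)\cap B(o,3L)$ that meets $B(o,L)$ has at least $L$ nodes. Therefore
$$|D(\Lambda)\cap B(o,L)|\le2W(\Lambda,B(o,3L))\qquad\text{on }\mathcal R(o,L).\tag{3}$$

**Shifting a block.** For nonempty $B\subseteq\Lambda$, the variable $z=|B|^{-1/2}\sum_{v\in B}\gamma_v$ is standard Gaussian. It is independent of $\psi$ and of the component of $\gamma$ orthogonal to the indicator of $B$. Fix these other variables, and regard $\Gamma_\Lambda$ and $W=W(\Lambda,B)$ as functions of $z$.

The function $\Gamma_\Lambda$ is locally Lipschitz. For almost every $z$, its derivative is $|B|^{-1/2}\sum_{v\in D(\Lambda)\cap B}d\theta_v/d\gamma_v$. Hence
$$\Gamma_\Lambda(z')-\Gamma_\Lambda(z)\ge c|B|^{-1/2}\int_z^{z'}W(t)\,dt\qquad(z<z').\tag{4}$$

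A *crossing* is a path in the annulus $\{v\in G:5L\le\|v-o\|_\infty\le7L\}$ that joins distance $5L$ to distance $7L$. It has at least $2L$ nodes. Let $\kappa(o,L)$ be the maximum number of vertex-disjoint crossings contained in $D_L$. The following version of the Aizenman–Peled inequality is proved in Appendix B.

**Lemma 4.** *Let $L\ge2$, $\Lambda=B(o,10L)$ and $\emptyset\ne B\subseteq B(o,3L)$. Then*
$$\mathbb E\big[W(\Lambda,B)\mid\kappa(o,L)\big]\le C\alpha\,|B|^{1/2}\,\kappa(o,L).$$

**Blocking scales.** Until further notice, let $G=\mathbb Z^2$. Put $r_j=100^j$ for $j\ge2$, and define
$$\beta_j=\Pr\big[D_{200r_j}\text{ contains no circuit in }B(0,r_j/2)\text{ that surrounds }B(0,r_j/10)\big].$$
Circuits prevent the undetermined set from shrinking, as observed in [8].

**Lemma 5.** *For $2\le j\le l$ and any node $o$,*
$$\Pr[D_{r_j}\text{ and }D_{r_{l+1}}\text{ differ on }B(o,r_j/10)]\le\beta_j+\dots+\beta_l.$$

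*Proof.* It suffices to treat $l=j$ and $o=0$. Put $r=r_j$ and $\Lambda=B(0,150r)$. Suppose that the circuit exists, and let $\Omega$ be the set of nodes strictly inside it.

By (2), the circuit lies in $D(\Lambda)$. So $X^+_\Lambda$ equals $1$ on it and $X^-_\Lambda$ equals $0$ on it. Hence $D(\Lambda)\cap\Omega=D(\Omega)$.

Let $v\in D_r\cap B(0,r/10)$. Since $\Omega\subseteq B(v,r)$, we have $v\in D(\Omega)\subseteq D(\Lambda)$. Since $B(v,100r)\subseteq\Lambda$, we have $v\in D_{100r}$. ∎

We measure the size of $D_{r_j}$ by a quantile, because its mean could be dominated by rare cells. Put $\varepsilon_1=\min(\varepsilon_0/9,10^{-5})$. Let $a_j$ be the least integer $a\ge0$ such that
$$\Pr\big[|D_{r_j}\cap[0,r_j)^2|>a\big]\le\varepsilon_1.$$
Call $\rho_j=a_j/r_j^2$ the *typical density* at scale $j$.

The next two lemmas are the core of the proof. The first says that the typical density can never grow much. The second says that it must double if circuits are too likely. They are proved in Appendices C and D.

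**Lemma 6.** *There are constants $n_0,C_1$ such that $\rho_j\le C_1\alpha\rho_i$ whenever $i\ge2$ and $j\ge i+n_0$.*

**Lemma 7.** *There are a constant $\delta\in(0,1/2)$ and an integer $n$ with $n_0\le n\le C\alpha^2$ such that, for all $i\ge2$,*
$$\beta_i+\dots+\beta_{i+n}\le\delta\quad\Longrightarrow\quad\rho_{i+n}\ge2\rho_i>0.$$

Choose the least integer $t\ge1$ with $2^t>C_1\alpha$, and put $N=tn=O(\alpha^2\log\alpha)$. If $\beta_i+\dots+\beta_{i+N}\le\delta$, then $t$ applications of Lemma 7 contradict Lemma 6. We conclude that
$$\text{among any }N+1\text{ consecutive indices }j\ge2,\text{ some }j\text{ has }\beta_j\ge p:=\frac{\delta}{N+1}.\tag{5}$$
Appendix E converts (5) into a lower bound on the length of crossings.

**Lemma 8.** *For each $A\ge1$ there is $C_A$, depending only on $A$ and $g$, with the following property. If $L\ge\exp(C_A\alpha^7)$, then with probability at least $1-L^{-20}$, every crossing around $0$ contained in $D_L$ has at least $A\alpha L$ nodes.*

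**Polynomial decay in the plane.** Let $m(r)=\Pr[0\in D_r]$. On the event of Lemma 8, we have $\kappa(0,L)\le|D_L\cap B(0,7L)|/(A\alpha L)$. In all cases $\kappa(0,L)\le CL$. Thus
$$\mathbb E\,\kappa(0,L)\le\frac{CL\,m(L)}{A\alpha}+CL^{-19}.$$
By (2), $D_{20L}\cap B(0,L)\subseteq D(B(0,10L))$. So (3) and Lemma 4 give
$$L^2m(20L)\le C\alpha L\,\mathbb E\,\kappa(0,L)+CL^4e^{-L}.$$
Take $A$ to be a sufficiently large constant. There is then an integer $L_0=\exp(\Theta(\alpha^7))$ such that
$$m(20L)\le20^{-10}m(L)+L^{-15}\qquad(L\ge L_0).$$
Put $L_t=20^tL_0$ and $y_t=L_t^9m(L_t)$. Then $y_0\le L_0^9$ and $y_{t+1}\le y_t/20+1/2$. Hence $y_t\le2$ once $20^t\ge L_0^9$. We obtain an integer $s$ with
$$L_0\le s\le20L_0^{10},\qquad m(s)\le2s^{-9}.\tag{6}$$

**General rectangles.** Now let $G$ be any rectangle, with its potentials restricted from $\mathbb Z^2$. Put $\ell=s^4$. We claim that, for every $o\in G$,
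$$\Pr[D_{20\ell}\cap B(o,\ell)\ne\emptyset]\le\varepsilon_0.\tag{7}$$

Let $\Sigma$ be the set of nodes of $G$ within $\ell^\infty$-distance $s+1$ of $\mathbb Z^2\setminus G$. Then $|\Sigma\cap B(o,10\ell)|\le Cs\ell$. Outside $\Sigma$, membership in $D_s$ is the same in $G$ as in $\mathbb Z^2$. By (6), except with probability $C\ell^2s^{-9}=C/s$, we have
$$D_s\cap B(o,10\ell)\subseteq\Sigma.$$
Assume this inclusion and the event $\mathcal R(o,\ell)$. Every crossing in $D_\ell$ then uses at least $2\ell$ nodes of $\Sigma$, so $\kappa(o,\ell)\le Cs$.

Put $\Lambda=B(o,10\ell)$ and $B=\Sigma\cap B(o,3\ell)$. If $D_{20\ell}$ meets $B(o,\ell)$, then so does $D(\Lambda)$. By Lemma 3(a), $D(\Lambda)$ then contains a path of at least $2\ell$ nodes in $B(o,3\ell)$. This path lies in $D_s$, and hence in $B$. Therefore $W(\Lambda,B)\ge\ell$.

By Lemma 4 and Markov's inequality, the events $W(\Lambda,B)\ge\ell$ and $\kappa(o,\ell)\le Cs$ hold together with probability at most
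$$\frac{C\alpha(s\ell)^{1/2}s}{\ell}=\frac{C\alpha}{\sqrt s}.$$
Since $s\ge L_0$, this proves (7), after enlarging the constant in $L_0$ if necessary.

**Exponential decay.** Call a cell of side $\ell$ bad if it meets $D_{20\ell}$. By (7), Lemma 2 applies.

Suppose that $v\in D_r$ and $r\ge21\ell$. By Lemma 3(a), $D(B(v,r))$ contains a path from $v$ to distance $r$. By (2), the part of this path up to distance $r-20\ell$ lies in $D_{20\ell}$. It visits at least $r/\ell-20$ cells, all of them bad. So
$$\Pr[v\in D_r]\le e^{20-r/\ell}.$$
Theorem 1 follows with $\xi=21\ell\le\exp(C\alpha^7)$. For $r<\xi$ its bound is trivial. ∎

## 5 Examples

**Setup 1: Ising models.** Let $\theta_v$ be uniform on $[-1,1]$ and let $\psi_{uv}=\theta_{uv}x_ux_v$. If the $\theta_{uv}$ are i.i.d. in $[0,\alpha]$, or i.i.d. in $[-\alpha,0]$, then both theorems apply for every $\alpha\ge2$. The first experiment in [13] draws $\theta_{uv}$ from $[-\alpha,\alpha]$. Such mixed signs are not covered.

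The random field Ising model maximizes $\sum_{uv}s_us_v+\varepsilon\sum_v\gamma_vs_v$ over $s_v=2x_v-1$. After division by $2\varepsilon$, it satisfies Definition 1 with $g(t)=t$ and $\alpha=1/\varepsilon$, for $\varepsilon\le1/2$. Theorem 1 gives exponential decay at zero temperature on the scale $\exp(C\varepsilon^{-7})$. The scale must be at least $\exp(\varepsilon^{-4/3+o(1)})$ by [7].

**Setup 2: Weighted independent set.** This is the model of the second experiment in [13]. The weights $\theta_v$ are uniform on $[0,1]$, and each edge with both endpoints chosen costs a large penalty $M$.

For $M\ge2$, no optimal update leaves a violated edge meeting the updated region. So the updates, the sets $D_r$ and $x^*$ do not depend on $M$. We may take $M=2$, which gives a repulsive model with $\alpha=2$. Thus $\xi$ is an absolute constant.

Start LOC-ALGO from any independent set, with $Q=2r+1$. Every iterate is independent, and each wrong label costs at most $1$. The even and odd nodes are both independent sets, so $\mathbb EH(x^*)\ge n/4$. Theorem 2 gives, after $t$ iterations,
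$$\frac{\mathbb E[H(x^*)-H(\hat x)]}{\mathbb EH(x^*)}\le4\big(e^{1-r/\xi}+e^{-t/n}\big).$$
So relative error $\epsilon$ needs only radius $O(\log(1/\epsilon))$ and $O(n\log(1/\epsilon))$ iterations. This accounts for the form of the decay observed in [13]. Our constant $\xi$ is far too large to account for the numerical values there.

## 6 Conclusion

For binary grid MRFs with i.i.d. potentials as in Definition 1, local rules recover the MAP assignment itself. Their error is exponentially small in the radius at every interaction strength, and the length scale of the decay is singly exponential in a power of that strength. The proof uses interactions of one sign for monotonicity, planarity for circuits, and the lattice symmetries of the law of the potentials. It does not treat mixed signs, more than two labels, or positive temperature. For Gaussian fields, it leaves the best power of $\alpha$ between $4/3$ and $7$.

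## A Proof of Lemma 3

*Proof.* Write $D=D(\Lambda)$ and $X^\pm=X_\Lambda^\pm$. For $A\subseteq D$, put $q(A)=\sum_{v\in A}q_v$. Let $J(A)$ be the sum of $J_{uv}$ over the edges from $A$ to $(D\setminus A)\cup(G\setminus\Lambda)$. Comparing edge by edge gives
$$H(X^-\cup A)-H(X^-)=q(A)-\tfrac12J(A),\qquad H(X^+)-H(X^+\setminus A)=q(A)+\tfrac12J(A).$$
By optimality, the first expression is at most $0$ and the second is at least $0$. Thus $|q(A)|\le J(A)/2$.

If a component $A$ of $D$ has no neighbor outside $\Lambda$, then $J(A)=q(A)=0$. So $X^-\cup A$ is a second optimum, contrary to uniqueness. This proves (a).

For (b), apply $|q(A)|\le J(A)/2$ to the sets $D\cap\{\phi>t\}$ and $D\cap\{\phi<-t\}$, and integrate over $t>0$. This bounds $|\sum_v\phi(v)q_v|$ by $2\alpha\sum|\phi(u)-\phi(v)|$, summed over the edges meeting $D$. Each node has at most four edges, which gives (b).

For (c), consider an edge with both ends in $\Lambda$. Whether it has zero, one or two ends in $D$, it contributes equally to $\Gamma_\Lambda$ and to $\sum_vq_v$. The node terms also agree. Only the edges leaving $\Lambda$ remain. ∎

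## B Proof of Lemma 4

*Proof.* Shift the block $B$ as in (4). The restriction of $D_L$ to the annulus does not depend on the potentials in $B$. So $\kappa=\kappa(o,L)$ does not depend on $z$. By Menger's theorem, some set $Y$ of $\kappa$ nodes in the annulus meets every crossing in $D_L$.

Let $z<z'$ be values at which the optima are unique. Put $X=X_\Lambda^-(z)$ and $X'=X_\Lambda^+(z')$. By monotonicity $X\subseteq X'$. Let $S=\Lambda\cap(X'\setminus X)$. If $v$ is in the annulus, both assignments are optimal on $B(v,L)$ for the same potentials. So the part of $S$ in the annulus lies in $D_L$.

Let $A$ be the set of nodes connected to $S\cap B$ within $S\setminus Y$. Then $A\subseteq B(o,7L-1)$, and at most $4\kappa$ edges join $A$ to $S\setminus A$.

Use $X'\setminus A$ as a competitor for outside labels $1$ at $z$. Use $X\cup A$ as a competitor for outside labels $0$ at $z'$. Compare the sum of their values with the sum of the values of $X'$ at $z'$ and $X$ at $z$. The node terms agree, because $S\cap B\subseteq A$. The edge terms agree except on the edges from $A$ to $S\setminus A$, each of which loses at most $4\alpha$. Hence
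$$\Gamma_\Lambda(z')-\Gamma_\Lambda(z)\le16\alpha\kappa.$$
By (4), $\int_{\mathbb R}W(t)\,dt\le C\alpha|B|^{1/2}\kappa$. The Gaussian density is less than $1$, so the same bound holds for the expectation over $z$. ∎

## C Proof of Lemma 6

*Proof.* Put $L=r_{j-1}$ and $k=L/r_i$. We can make $k$ as large as needed by the choice of $n_0$. Fix a node $o$.

Call a cell of side $r_i$ *light* if it contains at most $a_i$ nodes of $D_{r_i}$. Call it *clean* if all nine cells of the $3\times3$ block centered on it are light. A cell fails to be clean with probability at most $9\varepsilon_1\le\varepsilon_0$. By Lemma 2, except with probability $Ck^2e^{-k}$, every crossing around $o$ visits at least $k/2$ clean cells.

At least $k/18$ of those cells have pairwise disjoint blocks. The crossing has at least $r_i$ nodes in each such block, since it visits the central cell and also leaves the block. So it has at least $L/18$ nodes in light cells.

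The light cells meeting the annulus contain at most $Ck^2a_i=C\rho_iL^2$ nodes of $D_{r_i}$, and $D_L\subseteq D_{r_i}$. On this event, therefore,
$$\kappa(o,L)\le C\rho_iL.$$
Apply Lemma 4 with $B=B(o,3L)$, then Markov's inequality, then (3). If $n_0$ and the constant $C'$ are large enough, then
$$|D(B(o,10L))\cap B(o,L)|\le C'\alpha\rho_iL^2$$
with probability at least $1-\varepsilon_1/10^4$.

By (2), the set on the left contains $D_{r_j}\cap B(o,L)$. Fewer than $10^4$ boxes $B(o,L)$ cover a cell of side $r_j$. A union bound gives $a_j\le C_1\alpha\rho_ir_j^2$. ∎

## D Proof of Lemma 7

*Proof.* We will choose a large constant $n_1\ge n_0$, a small constant $\delta$, and an integer $k\le C\alpha^2$. Put $n=n_1+k$ and $h=i+n$, and assume that $\beta_i+\dots+\beta_h\le\delta$.

With probability at least $1-\delta$, the set $D_{r_i}$ meets $B(0,r_i/2)$. Four cells of side $r_i$ cover this box. So a given cell meets $D_{r_i}$ with probability at least $1/8>\varepsilon_1$. It follows that $a_i\ge1$ and that
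$$\Pr\big[|D_{r_i}\cap[0,r_i)^2|\ge a_i\big]>\varepsilon_1.\tag{8}$$
In particular, $\rho_i>0$.

Let $\Lambda=B(0,10r_h)$ and $D=D(\Lambda)$, with charges $q_v$. On $B(0,5r_h)$ we have $D_{r_{h+1}}\subseteq D\subseteq D_{r_l}$ for all $i\le l\le h$. Lemma 5 and a union bound give the following for such $l$, and for each box of radius at most $100r_l$ inside $B(0,5r_h)$:
$$\Pr[D\text{ and }D_{r_l}\text{ differ on the box}]\le C\delta.\tag{9}$$

*Triangles.* Let $T_0$ be the triangle with vertices $(0,0)$, $(r_h,0)$ and $(0,r_h)$. The lines $x\in r_j\mathbb Z$, $y\in r_j\mathbb Z$ and $x+y\in r_j\mathbb Z$ divide it into *level-$j$ triangles*. These subdivisions are nested.

For a level-$j$ triangle $T$, let $b_T$ be the continuous function that is affine on each level-$(j-1)$ subtriangle, equals $1$ at the subdivision vertices interior to $T$, and vanishes on $\partial T$ and outside $T$. Then:

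- $r_j|\nabla b_T|\le150$;
- $\nabla b_T$ has mean zero over $T$;
- $b_T=1$ on $B(o_T,r_j/10)$, where $o_T$ is a node nearest to the centroid of $T$.

Put $Y_T=\sum_vb_T(v)q_v$. In the next two steps, $T$ has level $j$ with $h-k<j\le h$. We write $L=r_j/200$ and $B=B(o_T,3L)$.

*Step 1: the block $B$ has many undetermined nodes.* Consider the cells of side $r_i$ inside $B(o_T,L)$. The events in (8) for these cells have finite range of dependence. Choose $n_1$ large. By Chebyshev's inequality, with probability at least $0.9$, a fraction at least $\varepsilon_1/2$ of the cells contain $a_i$ or more nodes of $D_{r_i}$.

Choose $\delta$ small. By (9) and Markov's inequality, with probability at least $0.9$, the sets $D$ and $D_{r_i}$ differ on a fraction at most $\varepsilon_1/4$ of the cells. Also $\mathcal R(o_T,L)$ has probability at least $0.9$. So (3) gives a constant $c_1>0$ with
$$\Pr\big[W(\Lambda,B)\ge c_1\rho_ir_j^2\big]\ge\tfrac12.\tag{10}$$

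*Step 2: $Y_T$ is often large.* Shift the block $B$, using two independent standard Gaussians $z,z'$ and the same values of all other variables. Given those variables, let $E=\{t:W(t)\ge c_1\rho_ir_j^2\}$. By (10), with probability at least $1/3$, the set $E$ has Gaussian measure at least $1/4$.

In that case, divide $E$ into four consecutive parts of equal Gaussian measure. With probability at least $1/128$, one of $z,z'$ lies in the first part and the other lies in the last. The portion of $E$ between them then has Gaussian measure at least $1/8$, and so has Lebesgue measure at least $1/8$. By (4), there is a constant $c_2>0$ such that
$$\Pr\big[|\Gamma_\Lambda(z')-\Gamma_\Lambda(z)|\ge2c_2\rho_ir_j\big]\ge\frac1{384}.\tag{11}$$

Now consider the ring of nodes at $\ell^\infty$-distance $r_j/20$ from $o_T$. By (9), except with probability $C\delta$, we have $D=D_{r_{j-1}}$ on this ring for both $z$ and $z'$.

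For $v$ on the ring, $B(v,r_{j-1})$ is disjoint from $B$. So whether $v$ belongs to $D_{r_{j-1}}$ does not depend on the shift. If it does not belong, its determined label does not depend on the shift either. Hence each of $X_\Lambda^+$ and $X_\Lambda^-$ has the same labels on the ring for $z$ and for $z'$. By uniqueness, each also has the same labels outside the ring.

The charges therefore change only within $B(o_T,r_j/10)$, where $b_T=1$. By Lemma 3(c),
$$Y_T(z')-Y_T(z)=\Gamma_\Lambda(z')-\Gamma_\Lambda(z).$$
For small $\delta$, (11) shows that $|Y_T(z')-Y_T(z)|\ge2c_2\rho_ir_j$ with probability at least $1/1000$. The variables $Y_T(z)$ and $Y_T(z')$ have the same law. Call $T$ *charged* if $|Y_T|\ge c_2\rho_ir_j$. We have shown that
$$\Pr[T\text{ is charged}]\ge\frac1{2000}.\tag{12}$$

*Step 3: adding the scales.* Let $F$ be the fraction of the area of $T_0$ covered by charged triangles, averaged over the $k$ levels. By (12), $\mathbb EF\ge1/2000$. Since $F\le1$, we have $F\ge1/4000$ with probability at least $1/4000$.

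Nine cells of side $r_h$ cover $[-1,r_h+1]^2$, and $D\subseteq D_{r_h}$ there. So this square contains at most $9a_h$ nodes of $D$, except with probability $9\varepsilon_1<1/4000$. Fix a realization for which both this bound and $F\ge1/4000$ hold.

Build a function $\phi$ as follows. Start from $\phi=0$ and process the levels $j=h,h-1,\dots,h-k+1$. When level $j$ is reached, the current gradient is constant on each level-$j$ triangle $T$. Call $T$ *active* if this gradient has norm at most $\lambda\sqrt k$, where $\lambda=150\sqrt{8000}$. For every active $T$, add $\operatorname{sign}(Y_T)\,r_jb_T$ to $\phi$.

At a uniformly random point of $T_0$, the successive gradients form a vector martingale with increments of norm at most $150$. It stays constant once its norm exceeds $\lambda\sqrt k$. Its final second moment is at most $150^2k$. So at every level, the inactive triangles cover at most a fraction $1/8000$ of $T_0$. Moreover, the final $\phi$ is $(\lambda\sqrt k+150)$-Lipschitz and is supported in $T_0$.

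An active charged triangle of level $j$ contributes at least $c_2\rho_ir_j^2$ to $\sum_v\phi(v)q_v$, and its area is $r_j^2/2$. All other contributions are nonnegative. Therefore
$$\sum_v\phi(v)q_v\ge c_2\rho_i\,k\Big(\frac1{4000}-\frac1{8000}\Big)r_h^2.$$
On the other hand, Lemma 3(b) gives
$$\sum_v\phi(v)q_v\le C\alpha\sqrt k\,a_h=C\alpha\sqrt k\,\rho_hr_h^2.$$
Thus $\rho_h\ge c\sqrt k\,\rho_i/\alpha$, with $c$ independent of $k$. Taking $k$ to be a sufficiently large constant multiple of $\alpha^2$ gives $\rho_h\ge2\rho_i$. ∎

## E Proof of Lemma 8

*Proof.* In this appendix, distances are Euclidean and paths are viewed as polygonal curves. Call $r=r_j$ a *blocking scale* if $\beta_j\ge p$.

*Step 1: rectangles are blocked.* Let $r$ be a blocking scale and $e$ a unit vector. Consider the rectangle
$$R_e=\{y:\ |\langle y,e\rangle|\le0.3r,\ \ 0.15r\le\langle y,e^\perp\rangle\le0.25r\}.$$
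Say that it is *crossed* if some path in $D_{200r}$ contains an arc in $R_e$ joining its two short sides. If $R_e$ and its three quarter turns about $0$ are all crossed, then the circuit in the definition of $\beta_j$ exists. By symmetry, $R_e$ fails to be crossed with probability at least $p/4$. The same holds for every lattice translate of $R_e$. Each such event depends only on the potentials within $\ell^\infty$-distance $202r$ of the center of the rectangle.

*Step 2: straight runs are rare.* Let $K=\lceil Cp^{-1}\ln(2/p)\rceil\ge1000$, for a sufficiently large $C$. Then $K=O(\alpha^2\log^2\alpha)$. A *run* is a path stopped when it first reaches distance at least $Kr$ from its start. It is *straight* if it stays within $r/100$ of the segment joining its endpoints. Call a cell of side $Kr$ *bad* if a straight run in $D_{200r}$ starts in the $5\times5$ block of cells centered on it.

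Round the two endpoints of such a run to the lattice $(r/100)\mathbb Z^2$. For a given cell, there are at most $CK^4$ possible rounded segments, and the run stays within $r/50$ of its rounded segment.

Along a fixed rounded segment with direction $e$, place at least $K/1000-2$ lattice translates of $R_e$. Choose their centers within distance $1$ of the segment, at spacing about $1000r$, and at distance at least $r$ from its ends. A straight run with this rounded segment crosses all of them. These crossing events are independent. So a cell is bad with probability at most
$$CK^4(1-p/4)^{K/1000-2}\le\varepsilon_0.$$

Apply Lemma 2 at every blocking scale $r\le L/200$. For large $L$, with probability at least $1-L^{-20}$, the following holds at all these scales: every connected set of at least $100\ln L$ cells that meets $B(0,8L)$ is at most half bad. Assume this from now on.

*Step 3: each blocking scale lengthens paths.* Let $\mathsf P(\lambda,u)$ be the following statement. Every path in $D_L\cap B(0,8L)$ whose endpoints are at distance $d$ has at least $\lambda(d-u)$ edges. Clearly $\mathsf P(1,0)$ holds. We claim that there are constants $c_3,c_4>0$ such that, for each blocking scale $r\le L/200$,
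$$\mathsf P(\lambda,u)\ \text{ and }\ u\le\frac{c_3r}{8K}\quad\Longrightarrow\quad\mathsf P\Big(\lambda\Big(1+\frac{c_4}{K^2}\Big),\ 200Kr\ln L\Big).\tag{13}$$

We may assume $d\ge200Kr\ln L$, since otherwise there is nothing to prove. The path lies in $D_{200r}$. It visits at least $d/(2Kr)\ge100\ln L$ cells, and at least half of these are not bad.

Divide the path into successive runs and one remainder. A run that visits a cell which is not bad starts in the block of that cell, so it is not straight. Each run, and the remainder, visits at most $25$ cells. Hence the number $f$ of runs that are not straight is at least $d/(200Kr)$.

Each such run has a node at distance more than $r/100$ from its chord. If the chord has length $b\in[Kr,Kr+1]$, then the distances from this node to the two endpoints sum to at least
$$\sqrt{b^2+(r/50)^2}\ge b+\frac{c_3r}K.$$
Cut the path at these $f$ nodes and at the endpoints of their runs. This gives at most $3f+1\le4f$ subpaths. By the triangle inequality, the distances between their endpoints sum to at least $d+fc_3r/K$.

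Apply $\mathsf P(\lambda,u)$ to each subpath. The total number of edges is at least
$$\lambda\Big(d+\frac{fc_3r}K-4fu\Big)\ge\lambda\Big(d+\frac{fc_3r}{2K}\Big)\ge\lambda\Big(1+\frac{c_4}{K^2}\Big)d.$$
This proves (13).

*Step 4: iteration.* After using (13) at scale $r$, we may use it again at any blocking scale of size at least $CK^2r\ln L$. By (5), such a scale occurs within $N+C\ln(K\ln L)$ further indices. Continue for as long as $200Kr\ln L\le L$. The number of applications is at least
$$t=\frac{c\ln L}{N+\ln K+\ln\ln L}-2.$$
We obtain $\mathsf P(\lambda,L)$ with $\lambda\ge\exp(ct/K^2)$.

Recall that $N=O(\alpha^2\log\alpha)$ and $K^2=O(\alpha^4\log^4\alpha)$. So $\lambda\ge A\alpha$ as soon as $\ln L\ge C_A\alpha^7$. The endpoints of a crossing are at distance at least $2L$. Every crossing in $D_L$ therefore has at least $\lambda L\ge A\alpha L$ nodes. ∎
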